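# The Worst-Case Loss of the Internal Model Principle under Symmetric Input Constraints is a Projection Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many consensus trajectories can be lost when input-constrained agents are controlled by the linear Internal Model Principle (IMP). The agents are linear, stabilizable and observable, with inputs in symmetric polytopes. Each can track an open set of references from an observable model that has no stable modes and $d\ge1$ Jordan blocks on the unit circle. The loss of an agent is the factor by which the set of all trackable references must be shrunk to fit inside the admissible set of its best IMP design. The worst-case loss is shown to equal the largest projection constant among $d$-dimensional normed spaces with a symmetry determined by the model. It is $1$ for scalar ramps, $4/3$ for ramps in the plane and the golden ratio for ramps in space, and it always lies between $\sqrt{2d/\pi}$ and $\sqrt d$. Switching among subexponentially many linear designs leaves it of order $\sqrt d$. With polynomial steady states of degree $k$, it lies between $\frac13\sqrt{d/k}$ and $(1+d\sqrt{2/k})^{1/2}$. The last bound is a polynomial version of the Kadec–Snobar theorem.

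## 1 Introduction

A common way to achieve output consensus among heterogeneous agents is to let them agree on the state of a reference model, which each then tracks using the IMP (Francis and Wonham, 1976). For linear controllers and unconstrained agents, the IMP conditions are necessary and sufficient (Wieland et al., 2011). Constraints are handled through the Maximal Constraint Admissible Invariant (MCAI) set (Gilbert and Tan, 1991) of the combined agent and reference system. This has been done for Lyapunov stable references (Ong et al., 2020), for ramps (Ong and Hou, 2020) and for periodic references (Han et al., 2026).

In these works, each agent fixes a solution of the regulator equations before the consensus value is known. Its references are then confined to the projection $W_\infty$ of its MCAI set. Remark 3 of Ong and Hou (2020) notes that ramps outside $W_\infty$ cannot be tracked by the IMP approach. This work asks how much more can be tracked by any other approach.

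A gap is known to exist. Lin et al. (1996) give solvability conditions for regulation under saturation, and Saberi et al. (2000) compare linear and nonlinear regulators. In control allocation, a generalized inverse usually misses part of the attainable set (Durham, 1993). Galeani et al. (2015) optimize over the solutions of the regulator equations. The closest work is Valmorbida and Galeani (2013), which introduces polynomial steady states for over-actuated plants and computes them by sum-of-squares programming. For static robust optimization, Bertsimas and Goyal (2012) prove a square-root gap for affine policies. To the best of our knowledge, the worst-case gap for a fixed regulator, linear or polynomial, has not been determined.

This work gives an exact formula for that gap when the input constraints are symmetric. For the linear IMP, the formula is a maximal projection constant. It shows that the IMP is lossless for all agents exactly when the model has a single Jordan block on the unit circle, as the model of Ong and Hou (2020) does. The second contribution is that polynomial steady states improve the $\sqrt d$ bound by a power of their degree, with constants independent of the agent and of $d$. The upper and lower bounds on that power, $1/2$ and $1/4$, do not match.

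Several ingredients are borrowed. The numerical values of maximal projection constants are due to Chalmers and Lewicki (2010) and Deręgowska and Lewandowska (2023). The averaging in Lemma 3 follows the idea of Rudin (1962). The proof of Theorem 5 uses symmetric tensor powers, as do Barvinok (2003) and Latała and Nayar (2020). It also interpolates with imaginary powers of positive matrices, as is done for quantum recovery maps (Wilde, 2015).

Section 2 states the problem and Section 3 isolates the part of the model that matters. The worst-case loss is found in Section 4 and applied to networks in Section 5. Section 6 treats switched and polynomial designs. Examples and conclusions follow in Sections 7 and 8.

The notation is as follows. The transpose of $M$ is $M'$, the $i$th element of $x$ is $x^i$, $|x|$ is the Euclidean norm and $\mathcal B$ is its unit ball. A *body* is a compact convex set $\Omega=-\Omega$ with non-empty interior. Degree $k$ means total degree at most $k$, with $k\ge1$. The imaginary unit is $\mathrm i$.

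## 2 Preliminaries

### 2.1 Multi-agent System

Each of the $N$ agents is described by

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\quad y_i(t)=C_ix_i(t),\quad u_i(t)\in\mathcal U_i. \tag{1}$$

The outputs are to agree on a trajectory of the reference model

$$\omega(t+1)=S\omega(t),\qquad y^r(t)=Q\omega(t). \tag{2}$$

The set of *trackable references* of agent $i$ is

$$\mathcal T_i=\{\omega:\ y_i(t)-QS^t\omega\to0\text{ along some solution of (1)}\}. \tag{3}$$

No controller structure is imposed in (3). Hence no protocol can achieve consensus on a reference outside $\bigcap_i\mathcal T_i$. The following assumptions are used.

(**A1**) $(A_i,B_i)$ is stabilizable and $(A_i,C_i)$ is observable.

(**A2**) $\mathcal U_i=-\mathcal U_i$ is a polytope with non-empty interior.

(**A3**) $\mathcal T_i$ has non-empty interior.

(**A4**) $(S,Q)$ is observable. All eigenvalues of $S$ have modulus at least $1$, and at least one has modulus $1$.

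(A3) says that all small references can be tracked. The symmetry in (A2) is not assumed by Ong and Hou (2020), and Remark 2 shows why it is needed here. The index $i$ is dropped except in Section 5.

### 2.2 Internal Model Principle

A *steady state of degree $k$* is a pair $(\pi,\gamma)$ of polynomial maps of degree $k$, vanishing at the origin, such that

$$\pi(S\omega)=A\pi(\omega)+B\gamma(\omega),\qquad C\pi(\omega)=Q\omega. \tag{4}$$

It is used in the control law

$$u=K(x-\pi(\omega))+\gamma(\omega), \tag{5}$$

where $A+BK$ is Schur. For $k=1$, (4) are the regulator equations in matrices $(\Pi,\Gamma)$ and (5) is the IMP controller. The set of *admissible references* is

$$W(\gamma)=\{\omega:\ \gamma(S^t\omega)\in\mathcal U\ \text{ for all }t\ge0\}\subseteq\mathcal T. \tag{6}$$

The *loss* of the agent at degree $k$ is

$$\ell_k=\inf\{c\ge1:\ \mathcal T\subseteq cW(\gamma)\text{ for some steady state of degree }k\}. \tag{7}$$

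The *worst-case loss* $\Lambda_k$ of the model $(S,Q)$ is the supremum of $\ell_k$ over all agents satisfying (A1)–(A3).

### 2.3 Projection Constants

A *representation of degree $k$* over a body $\Omega\subset\mathbb R^d$ is a finite identity

$$v=\sum_jp_j(v)w_j\quad\text{for all }v\in\mathbb R^d, \tag{8}$$

where $w_j\in\Omega$ and the $p_j$ are real polynomials of degree $k$. Its cost is $\max_{v\in\Omega}\sum_j|p_j(v)|$. Let $\lambda_k(\Omega)\ge1$ be the infimum of the costs. It is unchanged by linear changes of coordinates. Replacing each $p_j$ by its odd part preserves (8) and does not increase the cost.

For $k=1$, (8) therefore factors the identity of the space with unit ball $\Omega$ through $\ell_1$. Its transpose factors the identity of the dual space through $\ell_\infty$. Thus $\lambda_1(\Omega)$ is the absolute projection constant of the dual space (Tomczak-Jaegermann, 1989).

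Let $\lambda_{\mathbb R}(d)$ be the supremum of $\lambda_1$ over all bodies in $\mathbb R^d$. Define $\lambda_{\mathbb C}(d)$ in the same way, using complex norms on $\mathbb C^d$ and complex linear $p_j$. Kadec and Snobar (1971) show that $\lambda_{\mathbb R}(d)\le\sqrt d$. Theorems 2.4 and 2.5 of Deręgowska and Lewandowska (2023) give

$$\lambda_{\mathbb R}(2)=\tfrac43,\quad \lambda_{\mathbb R}(3)=\tfrac{1+\sqrt5}2,\quad \lambda_{\mathbb C}(2)=\tfrac{1+\sqrt3}2,\quad \lambda_{\mathbb C}(3)=\tfrac53 .$$

## 3 The Role of $S$

Let $d$ be the number of blocks in the complex Jordan form of $S$ whose eigenvalue has modulus $1$.

**Lemma 1.** *Suppose (A4) holds. (i) There exist a matrix $P$ with $d$ independent rows and an orthogonal matrix $R$ such that $PS=RP$, and every matrix $X$ with $XS^t$ bounded has the form $\bar XP$. (ii) For $k=1$, $W(\Gamma)$ is the projection $W_\infty$ onto the $\omega$ space of the MCAI set of (1), (2) and (5).*

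**Proof:** (i) Split a row vector $f$ into left generalized eigenvectors of $S$. Then $fS^t$ is bounded if and only if each non-zero component is an eigenvector with eigenvalue of modulus $1$. Such $f$ form a space of dimension $d$. Real and imaginary parts of eigenvectors give a real basis of this space, which is taken as the rows of $P$. Then $R$ is block diagonal, with blocks $\pm1$ and plane rotations.

(ii) If $\omega\in W(\Gamma)$, then $(\Pi\omega,\omega)$ is in the MCAI set. Conversely, let $(x,\omega)$ be in that set. Since $x(t)-\Pi S^t\omega\to0$, the distance from $\Gamma S^t\omega$ to $\mathcal U$ tends to zero. Being bounded, $\Gamma S^t\omega$ is a trigonometric polynomial in $t$. Each of its values is thus a limit of arbitrarily late values, and lies in $\mathcal U$. $\square$

For the ramp model $S=\left(\begin{smallmatrix}I_d&hI_d\\0&I_d\end{smallmatrix}\right)$, $Q=[I_d\ \ 0]$ with $h>0$, $P\omega$ is the velocity and $R=I_d$.

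Let $P^\dagger$ be a right inverse of $P$. As $R$ is orthogonal, $R^{t_n}\to I$ along some sequence $t_n\to\infty$. This fact is referred to as *recurrence*.

**Lemma 2.** *Suppose (A1)–(A4) hold and let $e=y-y^r$.*

*(i) There are matrices $\Pi_0,E,F$ such that $z=x-\Pi_0\omega$ satisfies*

$$z(t+1)=Az(t)+Bu(t)+EP\omega(t),\qquad e(t)=Cz(t)+FP\omega(t), \tag{9}$$

*and $z$ is bounded whenever $u$ and $e$ are bounded.*

*(ii) $\mathcal T=P^{-1}(P\mathcal T)$. The closure $\mathcal V$ of $P\mathcal T$ is convex and symmetric, has the origin in its interior, and satisfies $R\mathcal V=\mathcal V$.*

*(iii) There are matrices $N_s$ such that every steady state satisfies*

$$\pi(\omega)=\Pi_0\omega+\sum_{s=0}^{n-1}N_s\gamma(S^s\omega),\qquad n=\dim x. \tag{10}$$

*(iv) If $\mathcal T\subseteq cW(\gamma)$, then $\gamma$ is constant along every subspace contained in the closure $\overline{\mathcal T}$. In particular, $\gamma=\bar\gamma\circ P$ for a polynomial map $\bar\gamma$ of the same degree.*

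**Proof:** (i) By observability, there are matrices $O_s,N_s$ with

$$x(t)=\sum_{s=0}^{n-1}\big(O_sy(t+s)+N_su(t+s)\big)$$

along every trajectory. Let $\Pi_0=\sum_sO_sQS^s$. Then $z(t)=\sum_s(O_se(t+s)+N_su(t+s))$, which gives the boundedness claim.

Equations (9) hold with $A\Pi_0-\Pi_0S$ and $C\Pi_0-Q$ in place of $EP$ and $FP$. For $\omega\in\mathcal T$, they show that both matrices map $S^t\omega$ to a bounded sequence. By (A3) the same holds for all $\omega$, and Lemma 1 gives $E$ and $F$.

(ii) The reference enters (9) only through $P\omega(t)=R^tP\omega(0)$. The set $\mathcal T$ is convex and symmetric, and $S\mathcal T\subseteq\mathcal T$. Hence $R\mathcal V\subseteq\mathcal V$, and equality follows by recurrence.

(iii) Apply the expression for $x(0)$ to the trajectory $x(t)=\pi(S^t\omega)$, $u(t)=\gamma(S^t\omega)$.

(iv) Let $\nu$ lie in such a subspace and let $\omega\in\overline{\mathcal T}/c$. The polynomial $s\mapsto\gamma(\omega+s\nu)$ takes values in $\mathcal U$, so it is constant. Thus $\gamma(\omega+\nu)-\gamma(\omega)$ vanishes on an open set, and hence everywhere. Finally, $\ker P\subseteq\mathcal T$ by (ii). $\square$

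The next lemma turns a polynomial family of trajectories into a steady state.

**Lemma 3.** *Suppose (A1)–(A4) hold. Let $z_t,u_t$, $t\ge0$, be polynomial maps of degree $k$ on $\mathbb R^d$ that vanish at the origin and have coefficients bounded in $t$. Suppose that, for all $v$,*

$$z_{t+1}(v)=Az_t(v)+Bu_t(v)+ER^tv,\qquad Cz_t(v)+FR^tv\to0. \tag{11}$$

*Suppose also that $u_t(\Omega)\subseteq\mathcal U$ for all $t$, where $R\Omega=\Omega$. Then there is a steady state of degree $k$ with $\gamma=\bar\gamma\circ P$ and $\bar\gamma(\Omega)\subseteq\mathcal U$.*

**Proof:** The averages $\frac1m\sum_{t<m}(z_t\circ R^{-t},u_t\circ R^{-t})$ are bounded in a finite-dimensional space. Let $(\hat z,\bar\gamma)$ be a limit point. Since $\mathcal U$ is closed and convex, $\bar\gamma(\Omega)\subseteq\mathcal U$.

The limit in (11) is uniform on bounded sets because the degree is fixed. Replacing $v$ by $R^{-t}v$ in (11) and averaging therefore gives

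$$\hat z(Rv)=A\hat z(v)+B\bar\gamma(v)+Ev,\qquad C\hat z(v)+Fv=0.$$

Hence $\pi(\omega)=\Pi_0\omega+\hat z(P\omega)$ and $\gamma=\bar\gamma\circ P$ satisfy (4). $\square$

## 4 Main Results

### 4.1 The Worst-Case Loss

The lower bounds in this section and in Section 6 come from the following lemma, which is proved in the Appendix. It applies even when there is a single output and $d$ is large.

**Lemma 4.** *Suppose (A4) holds. Let $\Omega\subset\mathbb R^d$ be a body with $R\Omega=\Omega$, and let $\delta>0$. There is an agent satisfying (A1)–(A3) with the following properties.*

*(i) $P^{-1}(\Omega)\subseteq\mathcal T$.*

*(ii) For every steady state of degree $k$ with $\gamma=\bar\gamma\circ P$, there is a representation (8) of degree $k$ over $\Omega$ such that $\sum_j|p_j(v)|\le1+\delta$ for all $v\in PW(\gamma)$.*

**Theorem 1.** *Suppose (A4) holds. Then, for every $k\ge1$,*

$$\Lambda_k=\sup\{\lambda_k(\Omega):\ \Omega\subset\mathbb R^d\text{ is a body with }R\Omega=\Omega\}. \tag{12}$$

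*In particular, $\Lambda_k$ does not depend on $Q$, on the sizes of the Jordan blocks of $S$, or on its eigenvalues outside the unit circle.*

**Proof:** *Upper bound.* Consider an agent satisfying (A1)–(A3) and let $c$ exceed the right side of (12). For integers $r\ge2$, let

$$\Omega_r=\big((1-1/r)\mathcal V\big)\cap r\mathcal B.$$

By Lemma 2, these are increasing $R$-invariant bodies contained in $P\mathcal T$, and their union is dense in $\mathcal V$.

Choose a representation over $\Omega_r$ with odd $p_j$ and cost at most $c$. For each $j$, take a solution $(z^{(j)},u^{(j)})$ of (9) with $P\omega(0)=w_j$, $u^{(j)}(t)\in\mathcal U$ and $e\to0$. It is bounded by Lemma 2. Define

$$z_t(v)=\frac1c\sum_jp_j(cv)z^{(j)}(t),\qquad u_t(v)=\frac1c\sum_jp_j(cv)u^{(j)}(t).$$

These maps satisfy (11) by (8) and superposition. Also $u_t(\Omega_r/c)\subseteq\mathcal U$, because $\mathcal U$ is convex and symmetric. Lemma 3 gives a steady state $(\pi_r,\bar\gamma_r\circ P)$ with $\bar\gamma_r(\Omega_r/c)\subseteq\mathcal U$.

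The $\bar\gamma_r$ are uniformly bounded on $\Omega_2/c$, so a subsequence converges. By (10), the corresponding $\pi_r$ converge too. The limit is a steady state with $\bar\gamma(\mathcal V/c)\subseteq\mathcal U$. Since $R\mathcal V=\mathcal V$, this gives $\mathcal T\subseteq cW(\gamma)$.

*Lower bound.* Take the agent of Lemma 4 and suppose that $\mathcal T\subseteq cW(\gamma)$ for a steady state of degree $k$. Then $\gamma=\bar\gamma\circ P$ by Lemma 2, and $\Omega/c\subseteq PW(\gamma)$. With the $p_j$ of Lemma 4, the polynomials $c\,p_j(v/c)$ form a representation of cost at most $c(1+\delta)$. Hence $\ell_k\ge\lambda_k(\Omega)/(1+\delta)$, and $\delta$ is arbitrary. $\square$

### 4.2 The Linear IMP

**Theorem 2.** *Suppose (A4) holds.*

*(i) $\sqrt{2d/\pi}\le\Lambda_1\le\sqrt d$. Hence $\Lambda_1=1$ if and only if $d=1$.*

*(ii) If $1$ is the only eigenvalue of $S$ on the unit circle, then $\Lambda_1=\lambda_{\mathbb R}(d)$. For ramps in one, two and three dimensions, this is $1$, $4/3$ and $(1+\sqrt5)/2$.*

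*(iii) If the only eigenvalues on the unit circle are $e^{\pm\mathrm i\vartheta}$ with $\vartheta/\pi$ irrational, then $\Lambda_1=\frac4\pi\lambda_{\mathbb C}(d/2)$. For such a sinusoid in one, two and three channels, this is $4/\pi$, $2(1+\sqrt3)/\pi$ and $20/(3\pi)$.*

**Proof:** (i) The upper bound follows from (12) and the Kadec–Snobar theorem. For the lower bound take $\Omega=\mathcal B$, which is invariant under every $R$. Let $v=\sum_j(f_j'v)w_j$ have cost $c$. Taking traces gives $d\le\sum_j|f_j|$. For a standard Gaussian vector $g$,

$$\sqrt{2/\pi}\sum_j|f_j|=\mathbb E\sum_j|f_j'g|\le c\,\mathbb E|g|\le c\sqrt d.$$

(ii) Here $R=I$, so every body appears in (12).

(iii) Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ so that $R$ is multiplication by $e^{\mathrm i\vartheta}$. The invariant bodies are then exactly the unit balls of complex norms.

Write a real representation of cost $c$ as $v=\sum_j\operatorname{Re}(f_j(v))w_j$ with $f_j$ complex linear. Apply it to $e^{\mathrm i\phi}v$, multiply by $e^{-\mathrm i\phi}$ and average over $\phi$. This gives $v=\frac12\sum_jf_j(v)w_j$. The mean of $|\operatorname{Re}(e^{\mathrm i\phi}a)|$ is $\frac2\pi|a|$, so this complex representation has cost at most $\frac\pi4c$.

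Conversely, let $\phi_1,\dots,\phi_m$ be $m\ge3$ equally spaced angles. For $a\in\mathbb C$,

$$aw=\frac2m\sum_r\operatorname{Re}(ae^{-\mathrm i\phi_r})\,e^{\mathrm i\phi_r}w.$$

This turns a complex representation into a real one, and multiplies the cost by at most a factor that tends to $4/\pi$ as $m\to\infty$. $\square$

**Remark 1.** Dynamic or time-varying linear controllers do not reduce the loss. Suppose a scheme makes $x(0)$ and all $u(t)$ linear in $\omega(0)$, and tracks every $\omega(0)\in\mathcal T/c$ within the constraints. Setting $\omega(0)=P^\dagger v$ gives linear maps $z_t,u_t$ as in Lemma 3. Hence $\ell_1\le c$.

**Remark 2.** Without symmetry, the loss is unbounded even for scalar ramps. Let $x(t+1)=x(t)+hu^1(t)$ and $y=x$, and let $\mathcal U$ be the triangle with vertices $(\pm1,1)$ and $(0,-\epsilon)$. All velocities in $[-1,1]$ are trackable. A linear design has $u^2\le0$ for one sign of the velocity, and this forces $|u^1|\le\epsilon/(1+\epsilon)$. Hence $\ell_1\ge1+1/\epsilon$.

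## 5 The Multi-agent Case

Let each agent measure its state and use

$$\omega_i(t+1)=S\sum_ja_{ij}(t)\omega_j(t),\qquad u_i=K_i(x_i-\pi_i(\omega_i))+\gamma_i(\omega_i). \tag{13}$$

(**A5**) The matrices $(a_{ij}(t))$ are row stochastic with positive diagonals, and their non-zero entries are at least some $\bar a>0$. The union of their graphs over every interval of some fixed length is strongly connected.

Under (A5), the iteration $\xi_i(t+1)=\sum_ja_{ij}(t)\xi_j(t)$ converges to a common point in the convex hull of the initial values. The error is at most a geometrically decaying multiple of their diameter (Nedić and Ozdaglar, 2009).

**Theorem 3.** *Suppose (A4) and (A5) hold and all eigenvalues of $S$ are on the unit circle.*

*(i) Let the agents satisfy (A1)–(A3) and let $c>\Lambda_k$. Each agent can choose a steady state of degree $k$, without knowing the other agents, so that the following holds for all small $\delta>0$. Suppose $\omega^*\in c^{-1}\bigcap_i\mathcal T_i$ and every $(x_i(0),\omega_i(0))$ is within $\delta$ of $(\pi_i(\omega^*),\omega^*)$. Then $u_i(t)\in\mathcal U_i$ for all $i$ and $t$, and $y_i(t)-QS^t\bar\omega\to0$ exponentially for a common $\bar\omega$ with $|\bar\omega-\omega^*|\le\delta$.*

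*(ii) If $1\le c<\Lambda_k$, there is a network of identical agents satisfying (A1)–(A3) for which no steady states of degree $k$ have this property.*

**Proof:** (i) Take $c'\in(\Lambda_k,c)$, let $\theta=c'/c$, and choose steady states with $\mathcal T_i\subseteq c'W(\gamma_i)$. Replace them by $\theta\pi_i(\cdot/\theta)$ and $\theta\gamma_i(\cdot/\theta)$. Then $\gamma_i(\mathcal T_i/c)\subseteq\theta\mathcal U_i$.

The closed symmetric convex set $\overline{\mathcal T_i}$ is the sum of a subspace and a compact set. By properties (iii) and (iv) of Lemma 2, $\gamma_i$ and $\pi_i$ are therefore Lipschitz on any set within bounded distance of $\mathcal T_i/c$.

All constants below are independent of $t$, $\delta$ and $\omega^*$. The variables $S^{-t}\omega_i(t)$ follow the iteration above, and $\|S^t\|$ grows at most polynomially. Hence

$$\omega_i(t)-S^t\bar\omega=O(\delta\rho^t)$$

for some $\rho<1$ and some $\bar\omega$ within $\delta$ of $\omega^*$. By Lemma 2, the point $S^t\bar\omega-P^\dagger R^tP(\bar\omega-\omega^*)$ lies in $\mathcal T_i/c$. So $\omega_i(t)$ stays within $O(\delta)$ of that set.

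The error $\tilde x_i=x_i-\pi_i(\omega_i)$ satisfies

$$\tilde x_i(t+1)=(A_i+B_iK_i)\tilde x_i(t)+\pi_i(S\omega_i(t))-\pi_i(\omega_i(t+1)).$$

The forcing term is $O(\delta\rho^t)$, so $\tilde x_i$ is $O(\delta)$ and decays exponentially. Thus $u_i(t)$ is within $O(\delta)$ of $\theta\mathcal U_i$, and lies in $\mathcal U_i$ for small $\delta$. Convergence follows from $y_i=C_i\tilde x_i+Q\omega_i$.

(ii) Take copies of an agent with $\ell_k>c$. Some $\omega^*\in\mathcal T_1/c$ lies outside $W(\gamma_1)$. If every agent starts at $(\pi_i(\omega^*),\omega^*)$, then agent 1 violates its constraint. $\square$

The worst-case loss of a network is thus that of a single agent, whatever $N$ is. Theorem 3 is local in the initial states. It does not address enlarging the domain of attraction with a reference governor.

## 6 Enlarging the Set of Admissible References

### 6.1 Switching among Linear Designs

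An agent could store several solutions of the regulator equations and select one after the consensus value is known. In the worst case, this changes the order of the loss only if more than exponentially many are stored.

**Theorem 4.** *Suppose (A4) holds, $m\ge1$, and $0<c<m^{-1/d}\sqrt{2d/(\pi e)}$. There is an agent satisfying (A1)–(A3) for which no $m$ solutions of the linear regulator equations give $\mathcal T\subseteq c\bigcup_{r=1}^mW(\Gamma_r)$.*

**Proof:** Take the agent of Lemma 4 with $\Omega=\mathcal B$, and suppose the inclusion holds. The sets $W(\Gamma_r)$ are closed, so those with empty interior are not needed to cover $P^{-1}(\mathcal B/c)$. For each of the others, $\Gamma_rS^t$ is bounded and $\Gamma_r$ factors through $P$.

For such an $r$, Lemma 4 gives a representation. Since $W(\Gamma_r)$ is symmetric, its odd part can be used. This yields $I=\sum_jw_jf_j'$ with $|w_j|\le1$ and $PW(\Gamma_r)\subseteq(1+\delta)Z^\circ$, where $Z^\circ$ is the polar of the zonotope $Z=\sum_j[-f_j,f_j]$.

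Let $J$ run over sets of $d$ indices. The Hadamard inequality and the Cauchy–Binet formula give

$$\operatorname{vol}Z=2^d\sum_J|\det f_J|\ge2^d\sum_J\det f_J\det w_J=2^d.$$

The Blaschke–Santaló inequality states that $\operatorname{vol}Z\operatorname{vol}Z^\circ\le(\operatorname{vol}\mathcal B)^2$. Comparing volumes in the covering of $\mathcal B/c$ then gives

$$1\le m\big(c(1+\delta)/2\big)^d\operatorname{vol}\mathcal B.$$

As $\operatorname{vol}\mathcal B\le(2\pi e/d)^{d/2}$, this is false for small $\delta$. $\square$

### 6.2 Polynomial Steady States

**Theorem 5.** *(i) Every body $\Omega\subset\mathbb R^d$ satisfies*

$$\lambda_k(\Omega)^2\le1+\frac d{\sqrt{\lceil k/2\rceil}}. \tag{14}$$

*(ii) $\lambda_k(\mathcal B)\ge\frac13\sqrt{d/k}$.*

*(iii) Under (A4), $\ \frac13\sqrt{d/k}\le\Lambda_k\le\big(1+d\sqrt{2/k}\big)^{1/2}$.*

**Proof:** (i) Let $l=\lceil k/2\rceil-1$, so that $2l+1\le k$, and let $\epsilon>0$. By John's theorem (Tomczak-Jaegermann, 1989), coordinates can be chosen so that $\Omega\subseteq\mathcal B$ and

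$$\sum_jc_jw_jw_j'=I,\qquad\sum_jc_j=d,$$

for finitely many $w_j\in\Omega$ and $c_j\ge0$. Add further points of $\Omega$, with $c_j=0$, so that $\Omega\subseteq(1+\epsilon)\operatorname{conv}\{\pm w_j\}$. Let $\tau\ge\lambda_k(\Omega)$ be the least cost of a representation that uses these points.

*Step 1: duality.* The cost is a norm on the finite-dimensional space of tuples $p=(p_j)$. By the Hahn–Banach theorem, some functional of norm $1$ vanishes on the tuples with $\sum_jp_jw_j=0$ and equals $\tau$ on all representations.

The dual unit ball is the convex hull of the functionals $p\mapsto\sum_j\sigma_jp_j(v)$ with $v\in\Omega$ and $\sigma_j=\pm1$. The functional can therefore be written as $\mathbb E\sum_j\sigma_jp_j(v)$ for a random pair $(v,\sigma)$ taking finitely many values.

Let $\theta=\sum_jc_j\sigma_jw_j$. The representation $p_j(v)=c_jw_j'v$ and the relations $w_j=\sum_rc_r(w_r'w_j)w_r$ give, respectively,

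$$\tau=\mathbb E[\theta'v],\qquad\mathbb E[(w_j'\theta)f(v)]=\mathbb E[\sigma_jf(v)]\ \text{ for all }f\text{ of degree }k. \tag{15}$$

*Step 2: tensor powers.* Using an independent fair sign, form the unit vector $\hat v=(v,\pm\sqrt{1-|v|^2})\in\mathbb R^{d+1}$. Regard $\psi=\hat v^{\otimes l}$ and $\varphi=\hat v^{\otimes(l+1)}$ as unit vectors in the spaces of symmetric tensors of orders $l$ and $l+1$. Define

$$G=\mathbb E[\psi\psi'],\qquad H=\mathbb E[\varphi\varphi'],\qquad Y_i=H^{-1/2}\,\mathbb E[\theta^i\varphi\psi']\,G^{-1/2},\quad 1\le i\le d,$$

and $Y(w)=\sum_iw^iY_i$. Powers of $G$ and $H$ are taken on their ranges and are zero on their kernels.

Averaging over the extra sign turns each entry of $\varphi\psi'$ into a polynomial in $v$ of degree $2l+1$. So (15) gives

$$Y(w_j)=H^{-1/2}\,\mathbb E[\sigma_j\varphi\psi']\,G^{-1/2}.$$

This matrix has operator norm at most $1$ by the Cauchy–Schwarz inequality. Consequently,

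$$\|Y(w)\|\le1+\epsilon\ \text{ for }w\in\Omega,\qquad\sum_iY_i'Y_i=\sum_jc_jY(w_j)'Y(w_j)\preceq dI. \tag{16}$$

Let $D_i$ contract a symmetric tensor of order $l+1$ with the coordinate vector $e_i$, so that $D_i\varphi=v^i\psi$. Its adjoint gives the symmetrization of $e_i\otimes\psi$:

$$D_i'\psi=\frac1{l+1}\sum_{r=0}^l\hat v^{\otimes r}\otimes e_i\otimes\hat v^{\otimes(l-r)}=v^i\varphi+\eta_i.$$

Here $\eta_i$ is the same average with $e_i$ replaced by its component orthogonal to $\hat v$. The $l+1$ terms of that average are mutually orthogonal. Hence $|\eta_i|^2\le1/(l+1)$.

*Step 3: interpolation.* The function

$$\Phi(\zeta)=\sum_i\operatorname{tr}\big(D_iH^\zeta Y_iG^{1-\zeta}\big)$$

is entire, and is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Since $\psi$ and $\varphi$ lie in the ranges of $G$ and $H$,

$$\Phi(\tfrac12)=\sum_i\mathbb E[\theta^i\psi'D_i\varphi]=\mathbb E[\theta'v]=\tau.$$

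Fix $s\in\mathbb R$ and let $\tilde Y_i=H^{\mathrm is}Y_iG^{-\mathrm is}$. Imaginary powers are contractions, so the bounds in (16) hold for the $\tilde Y_i$, with conjugate transposes. On the right edge of the strip,

$$\Phi(1+\mathrm is)=\sum_i\operatorname{tr}(D_iH\tilde Y_i)=\mathbb E\sum_i\varphi'\tilde Y_iD_i\varphi=\mathbb E\big[\varphi'\tilde Y(v)\psi\big].$$

This has modulus at most $1+\epsilon$. On the left edge,

$$\Phi(\mathrm is)=\sum_i\operatorname{tr}(D_i\tilde Y_iG)=\mathbb E\big[\varphi'\tilde Y(v)\psi\big]+\mathbb E\sum_i\eta_i'\tilde Y_i\psi.$$

By Cauchy–Schwarz and (16), the last term has modulus at most $\sqrt{d/(l+1)}\,\sqrt d$. The three-lines theorem now gives

$$\tau^2\le(1+\epsilon)\Big(1+\epsilon+\frac d{\sqrt{l+1}}\Big).$$

Letting $\epsilon\to0$ proves (14).

(ii) Let $v$ be uniform on $\{\pm d^{-1/2}\}^d\subset\mathcal B$, and let $\|\cdot\|_r$ denote $L^r$ norms. For $p$ of degree $k$, Bonami's inequality states that $\|p\|_4\le3^{k/2}\|p\|_2$ (O'Donnell, 2014, Chapter 9). Together with $\|p\|_2^3\le\|p\|_1\|p\|_4^2$, it gives $\|p\|_2\le3^k\|p\|_1$. Hence

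$$\|p\|_{2k/(2k-1)}\le\|p\|_1^{1-1/k}\|p\|_2^{1/k}\le3\|p\|_1.$$

For $|w|\le1$, comparison with Gaussian moments gives $\mathbb E(w'v)^{2k}\le(2k-1)!!/d^k\le(k/d)^k$. Multiply (8) by $v'$ and apply Hölder's inequality to obtain

$$1=\sum_j\mathbb E\big[p_j(v)\,w_j'v\big]\le3\sqrt{k/d}\ \mathbb E\sum_j|p_j(v)|.$$

(iii) Combine (i) and (ii) with Theorem 1. $\square$

Thus $\Lambda_k\to1$ as $k\to\infty$. Moreover, for each $\beta>0$, a degree of order $\beta^{-4}$ gives $\Lambda_k\le1+\beta\sqrt d$ for all $d$. By Theorem 4, the same guarantee from a bank of linear designs needs exponentially many of them when $\beta$ is small and $d$ is large.

## 7 Numerical Examples

The examples use only independent actuator limits $|u^j|\le1$, and rely on a standard trace argument. Suppose $M$ has $p$ columns, $MX=I$, and $M\Sigma=YM$ for a matrix $\Sigma$ with entries in $[-1,1]$. The largest absolute row sum of $XM$ then satisfies

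$$\|XM\|_\infty\ge\tfrac1p\operatorname{tr}(XM\Sigma)=\tfrac1p\operatorname{tr}Y. \tag{17}$$

**Ramps.** Consider $x(t+1)=x(t)+hMu(t)$, $y=x$, with the ramp model. The trackable velocities form the set $M[-1,1]^p$. A linear design with finite loss has $\Gamma=XP$ with $MX=I$, and its loss is $\|XM\|_\infty$.

In the plane, let the columns $w_1,w_2,w_3$ of $M$ be unit vectors at $120^\circ$. Take $\Sigma=2I-\mathbf 1\mathbf 1'$, where $\mathbf 1$ is the vector of ones. Then $Y=2I$, and (17) gives $\ell_1\ge4/3$.

In space, let the columns be unit vectors along the six diagonals of an icosahedron. Then $MM'=2I$, and distinct columns have inner product $\pm1/\sqrt5$. The choice $\Sigma=I+\sqrt5(M'M-I)$ gives $Y=(1+\sqrt5)I$ and $\ell_1\ge(1+\sqrt5)/2$. By Theorem 2, both agents attain the worst case exactly.

**A cubic design.** For the planar agent with velocity $v$, let $g_j=\frac23w_j'v$ and

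$$\bar\gamma^j(v)=g_j-\tfrac6{11}g_1g_2g_3.$$

The added term is a form of the third-harmonic injection used in inverters (Houldsworth and Grant, 1984). Since $M\mathbf 1=0$, $M\bar\gamma(v)=v$.

Each $\bar\gamma^j$ is a harmonic function of $v$, so its extremes over the hexagon $M[-1,1]^3$ occur on the boundary. There, up to a permutation, $g=(1-s/2,\ s,\ -1-s/2)$ with $|s|\le2/3$. This gives

$$\bar\gamma=\big(1+\phi,\ \tfrac32s+\phi,\ -1+\phi\big),\qquad\phi=\frac{s-3s^3}{22},\qquad|\phi|\le\frac1{99}.$$

Rescaling as in the proof of Theorem 3 yields $\ell_3\le100/99$. The best linear design guarantees 75% of the top speed in every direction, while the cubic design guarantees 99%.

**Periodic references.** One output and two actuators already give a loss of order $\sqrt d$. Let $d$ be an odd prime, and let $S$ be the cyclic shift generating all scalar signals of period $d$. Take a minimal realization of

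$$y(t+1)=u^1(t)+\frac1{\sqrt d}\sum_{s=1}^{d-1}\Big(\frac sd\Big)u^2(t-s),$$

where $(\frac sd)$ is the Legendre symbol. One period of the input is mapped to one period of the output by $M=[I\ \ L]$. Here $L$ is circulant, with $LL'=I-\frac1d\mathbf 1\mathbf 1'$ and $\mathbf 1'L=0$.

A linear steady state defines a right inverse $X$ of $M$, and its loss is at least $\|XM\|_\infty$. Taking $\Sigma=\sqrt d\left(\begin{smallmatrix}0&L\\L'&0\end{smallmatrix}\right)$ and $Y=\sqrt d\,LL'$ in (17) gives $\ell_1\ge(d-1)/(2\sqrt d)$.

## 8 Conclusions

This paper compares the references admitted by an IMP design with those trackable by any input. Under (A1)–(A4), the worst-case ratio is a maximal projection constant determined by the unit-circle eigenvalues of the model and their geometric multiplicities. The linear design is lossless for scalar ramps, but can lose a quarter of the attainable speed in the plane and a factor of order $\sqrt d$ in general. Polynomial steady states reduce this loss uniformly over all agents. Formula (12) is exact for every degree, but the growth rate of $\Lambda_k$ is only bracketed by Theorem 5. Whether $\Lambda_k$ is of order $\sqrt{d/k}$ for $k\le d$ is left open.

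## 9 Appendix

**Proof of Lemma 4**

Let $\epsilon\in(0,1)$. Choose a matrix $V$ with columns $w_j\in(1+\epsilon)\Omega$ such that $\Omega\subseteq\operatorname{conv}\{\pm w_j\}$. Consider the system with state $(\chi,\xi)$ and input $u=(a,b)$ given by

$$\begin{aligned}
\chi(t+1)&=R\big((1-\epsilon)\chi(t)+\epsilon Va(t)\big),\\
\xi(t+1)&=S\xi(t)+P^\dagger R\big(\chi(t)-P\xi(t)\big)+\epsilon b(t),\\
y(t)&=Q\xi(t),
\end{aligned} \tag{18}$$

with $\mathcal U=\{(a,b):\|a\|_1\le1,\ \|b\|_\infty\le1\}$.

This system is stabilizable, because the $\chi$ equation is stable and $b$ acts on all of $\xi$. The agent is its quotient by the unobservable subspace. The quotient satisfies (A1) and (A2) and has the same input-output trajectories as (18).

(i) Let $v=P\omega\in\Omega$. Choose $b=0$ and $a(t)$ with $\|a(t)\|_1\le1$ and $Va(t)=R^tv$. Then $\chi(t)=R^tv$ and $\xi(t)=S^t\omega$ solve (18). This proves (i), and (A3) follows.

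(ii) Let $\alpha$ be the $a$-component of $\bar\gamma$. Take $\omega\in W(\gamma)$ and $v=P\omega$. By recurrence, $\bar\gamma(R^tv)\in\mathcal U$ for all integers $t$, including negative ones. By (4), some solution of (18) has input $\bar\gamma(R^tv)$ and output $QS^t\omega$.

The estimates below hold along this solution for all large $t$. Their constants depend only on $S$, $Q$, $P^\dagger$, $P$ and $\Omega$.

The first equation of (18) gives $\chi(t)=O(1)$. Since $PS=RP$,

$$\chi(t+1)-P\xi(t+1)=\epsilon R\big(Va(t)-\chi(t)\big)-\epsilon Pb(t)=O(\epsilon).$$

Hence $\Delta(t)=\xi(t)-S^t\omega$ satisfies $\Delta(t+1)=S\Delta(t)+O(\epsilon)$ and $Q\Delta(t)=0$. Observability of $(S,Q)$ gives $\Delta(t)=O(\epsilon)$. Therefore

$$\chi(t)=R^tv+O(\epsilon). \tag{19}$$

Choose $m$ with $(1-\epsilon)^m\le\epsilon$, and define the polynomial map of degree $k$

$$\chi_m(v)=\sum_{s=1}^m\epsilon(1-\epsilon)^{s-1}R^sV\alpha(R^{-s}v).$$

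Iterating the first equation of (18) gives

$$\chi(t)=\chi_m(R^tv)+(1-\epsilon)^mR^m\chi(t-m).$$

With (19), this shows that $\chi_m(R^tv)-R^tv=O(\epsilon)$ for large $t$. By recurrence, $\chi_m(v)-v=O(\epsilon)$, uniformly over $v\in PW(\gamma)$.

Now write $v=\chi_m(v)+(v-\chi_m(v))$. The first term is a combination of the points $R^sw_j/(1+\epsilon)\in\Omega$, with polynomial coefficients of degree $k$. On $PW(\gamma)$, the absolute values of these coefficients sum to at most $1+\epsilon$. Expand the second term in a fixed basis contained in $\Omega$. Its coefficients have degree $k$ and are $O(\epsilon)$ on $PW(\gamma)$. Taking $\epsilon$ small enough proves (ii). $\square$
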